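# A short proof of the iteration bound for kernel-function-based interior-point methods for convex quadratic optimization over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the iteration bound of Cai, Wu, Yue, Li and Wang for primal-dual interior-point methods for convex quadratic optimization over a symmetric cone. As in their work, the method starts from a strictly feasible, approximately centered point and may use any eligible kernel function. The step size and the constants are unchanged, and the dependence on the initial barrier parameter and on rounding is made explicit. The main observation is that the Nesterov-Todd scaling minimizes the sum of the primal and dual barrier values over all scalings, which follows from compactness and a first-order condition. The proof needs no majorization, no Peirce decomposition and no derivative formulas for spectral functions.

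**MSC:** 90C25; 90C51

**Keywords:** interior-point methods; kernel function; symmetric cone; Nesterov-Todd scaling; polynomial complexity

## 1 Introduction

Kernel functions entered the theory of interior-point methods (IPMs) as a way to improve the worst-case bounds of large-update methods. For linear optimization in $n$ variables, Peng *et al.* [1] lowered the bound from $O(n\log\frac n\varepsilon)$ to $O(\sqrt n\log n\log\frac n\varepsilon)$, and Bai *et al.* [2] gave one analysis for the whole class of eligible kernel functions. This analysis was carried over to symmetric cones by Vieira [3] for linear objectives, by Lesaja and Roos [4] for monotone complementarity problems, and by Cai *et al.* [5] for convex quadratic optimization (CQSCO).

We work in the setting of [5]. Let $(\mathcal V,\circ)$ be a Euclidean Jordan algebra (EJA) of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. The primal and dual problems are

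$$\min\Big\{\tfrac12\langle x,\mathcal Qx\rangle+\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\Big\},\tag{P}$$

$$\max\Big\{-\tfrac12\langle x,\mathcal Qx\rangle+b^Ty:\ \mathcal A^Ty+s=\mathcal Qx+c,\ s\in\mathcal K\Big\}.\tag{D}$$

Here $\mathcal A:\mathcal V\to\mathbf R^m$ is linear and surjective, and $\mathcal Q$ is self-adjoint and positive semidefinite. A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s\in\operatorname{int}\mathcal K$.

Let $P$ denote the quadratic representation. Every pair $x,s\in\operatorname{int}\mathcal K$ has a unique Nesterov-Todd (NT) scaling point $w\in\operatorname{int}\mathcal K$ with $x=P(w)s$ ([6]; Lemma 3.2 in [7]). For $\mu>0$, put

$$v:=\frac{P(w^{-1/2})x}{\sqrt\mu}=\frac{P(w^{1/2})s}{\sqrt\mu}.\tag{1}$$

An eligible kernel function $\psi$ (see Section 3) defines the barrier $\Psi(v):=\operatorname{tr}\psi(v)$. It also defines a search direction through the system

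$$\overline{\mathcal A}d_x=0,\qquad \overline{\mathcal A}^T\Delta y+d_s-\overline{\mathcal Q}d_x=0,\qquad d_x+d_s=-\psi'(v),\tag{2}$$

where $\overline{\mathcal A}=\mathcal AP(w^{1/2})/\sqrt\mu$ and $\overline{\mathcal Q}=P(w^{1/2})\mathcal QP(w^{1/2})$. A step of size $\alpha$ leads to

$$x_+=\sqrt\mu\,P(w^{1/2})(v+\alpha d_x),\quad y_+=y+\alpha\Delta y,\quad s_+=\sqrt\mu\,P(w^{-1/2})(v+\alpha d_s).\tag{3}$$

By the first two equations of (2), this step preserves the equality constraints.

> **Algorithm.**
> *Input:* $\tau\ge1$, $\varepsilon>0$, $\theta\in(0,1)$, and a strictly feasible $(x^0,y^0,s^0)$ that satisfies $\Psi(v)\le\tau$ for $\mu=\mu^0:=\langle x^0,s^0\rangle/r$.
>
> While $r\mu\ge\varepsilon$, perform an *outer iteration*:
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi(v)>\tau$, perform an *inner iteration*: solve (2) and take the step (3) with the default step size (12).

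Our aim is to reprove the main result of [5], namely Theorem 5.2 and its explicit form (41) there. It appears below as Theorem 5.1. The proof in [5] imports two substantial pieces of Jordan-algebraic theory. The first is a similarity result for the new scaled point together with an exponential convexity theorem for $\Psi$, both from [3]. The second is the differential calculus of spectral functions [8, 9], which is used to bound a second derivative in Peirce coordinates.

We replace the first piece by a minimization argument (Theorem 3.2), and the second by an averaged scalar Taylor inequality (Lemma 3.1). Both devices have precedents. The averaging is the usual proof of Klein's trace inequality, see [10]. Finding a balanced point by minimizing over an orbit is an idea of Kempf and Ness [11], which Helmke [12] applied to balanced realizations of linear systems. Brown *et al.* [13] discuss other extremal properties of the NT scaling, and our first-order step is in the spirit of the commutation principle of [14]. The contribution here is to use these devices to shorten the complexity analysis. Apart from the existence of $w$, we quote only the textbook facts listed in Section 2.

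Section 2 also introduces an invariant of scaling. Section 3 proves four inequalities for $\Psi$. Section 4 treats one inner iteration, and Section 5 counts the iterations. Section 6 compares the proof with earlier ones.

Throughout, $\|x\|=\langle x,x\rangle^{1/2}$, and $x\succeq s$ means $x-s\in\mathcal K$.

## 2 Preliminaries

The following facts are in Chapters II and III of [15].

Every $x\in\mathcal V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_i(x)c_i$, where the $c_i$ are mutually orthogonal idempotents of trace one with sum $e$. The trace and the determinant are the sum and the product of the eigenvalues $\lambda_i(x)$, and $\|x\|^2=\sum_i\lambda_i(x)^2$. The determinant is a polynomial, so the eigenvalues, being the roots of $\det(te-x)$, depend continuously on $x$. For a real function $f$ defined at the eigenvalues, $f(x):=\sum_if(\lambda_i(x))c_i$ does not depend on the chosen decomposition.

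The cone $\mathcal K$ is convex and self-dual. It consists of the elements with nonnegative eigenvalues, and its interior of those with positive eigenvalues.

The operators $L(a)x:=a\circ x$ and $P(a):=2L(a)^2-L(a^2)$ are self-adjoint. For $a\in\operatorname{int}\mathcal K$, the operator $P(a)$ maps $\operatorname{int}\mathcal K$ onto itself, $P(a)^{-1}=P(a^{-1})$ and $P(a^{1/2})^2=P(a)$. Moreover, for $s\in\operatorname{int}\mathcal K$ and $x\in\mathcal V$,

$$(P(a)s)^{-1}=P(a^{-1})s^{-1},\qquad \det(P(a)x)=\det(a)^2\det(x).\tag{4}$$

To a pair $x,s\in\operatorname{int}\mathcal K$ we attach the polynomial

$$\chi_{x,s}(t):=\det(s)\det(ts^{-1}-x).$$

**Lemma 2.1** *Let $a,x,s,u\in\operatorname{int}\mathcal K$. Then*

$$\chi_{P(a)x,\,P(a^{-1})s}=\chi_{x,s}\qquad\text{and}\qquad\chi_{u,u}(t)=\prod_{i=1}^r\big(t-\lambda_i(u)^2\big).$$

*Proof* By (4), the first polynomial equals $\det(a)^{-2}\det(s)\det\big(P(a)(ts^{-1}-x)\big)=\chi_{x,s}(t)$. The second formula is read off from the spectral decomposition of $u$. □

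## 3 Properties of the eligible kernel and barrier functions

A *kernel function* is a three times differentiable $\psi:(0,\infty)\to[0,\infty)$ such that $\psi(1)=\psi'(1)=0$, $\psi''>0$, and $\psi(t)\to\infty$ both as $t\downarrow0$ and as $t\to\infty$. It is *eligible* [2, 5] if

$$t\psi''(t)+\psi'(t)>0,\qquad t<1,\tag{5}$$

$$\psi'''(t)<0,\qquad t>0,\tag{6}$$

$$2\psi''(t)^2-\psi'(t)\psi'''(t)>0,\qquad t<1,\tag{7}$$

$$\psi''(t)\psi'(\eta t)-\eta\psi'(t)\psi''(\eta t)>0,\qquad t>1,\ \eta>1.\tag{8}$$

Fix such a function. Let $\varrho:[0,\infty)\to[1,\infty)$ be the inverse of $\psi$ on $[1,\infty)$, and let $\rho:[0,\infty)\to(0,1]$ be the inverse of $-\frac12\psi'$ on $(0,1]$. The latter is defined on all of $[0,\infty)$ because $\psi$, and hence $\psi'$, is unbounded near $0$. For $v\in\operatorname{int}\mathcal K$, write

$$\Psi(v)=\sum_{i=1}^r\psi(\lambda_i(v)),\qquad\delta(v):=\tfrac12\|\psi'(v)\|.$$

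The function $\Psi$ is continuous and nonnegative. Its sublevel sets are compact, since a bound on $\Psi(v)$ confines the eigenvalues of $v$ to a compact subinterval of $(0,\infty)$.

**Lemma 3.1** *Let $\ell>0$ and $x,z\succeq\ell e$. Then*

$$\Psi(z)\le\Psi(x)+\langle\psi'(x),z-x\rangle+\tfrac12\psi''(\ell)\|z-x\|^2.$$

*Proof* Take spectral decompositions $x=\sum_i\xi_ic_i$ and $z=\sum_j\zeta_jc_j'$. By (6), $\psi''\le\psi''(\ell)$ on $[\ell,\infty)$, so

$$\psi(\zeta_j)\le\psi(\xi_i)+\psi'(\xi_i)(\zeta_j-\xi_i)+\tfrac12\psi''(\ell)(\zeta_j-\xi_i)^2.$$

Multiply by $\langle c_i,c_j'\rangle$, which is nonnegative by self-duality, and sum over $i$ and $j$. The claim follows term by term from the identity $\sum_{i,j}f(\xi_i)g(\zeta_j)\langle c_i,c_j'\rangle=\langle f(x),g(z)\rangle$. □

The next theorem is the central step. Together with Lemma 2.1, it says that a scaling which makes $x$ and $s$ equal minimizes $\Psi(x)+\Psi(s)$. The inequality is a form of Vieira's exponential convexity theorem (Theorem 4.3.2 in [3]), which we prove directly.

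**Theorem 3.2** *Let $x,s,u\in\operatorname{int}\mathcal K$ satisfy $\chi_{x,s}=\chi_{u,u}$. Then*

$$2\Psi(u)\le\Psi(x)+\Psi(s).$$

*Proof* Let $M$ be the set of all pairs in $(\operatorname{int}\mathcal K)^2$ whose polynomial is $\chi_{u,u}$. It is nonempty and relatively closed. Since $\Psi\ge0$ has compact sublevel sets, $\Psi(x)+\Psi(s)$ attains its minimum over $M$. It suffices to prove the inequality when $(x,s)$ is a minimizer.

Let $h\in\mathcal V$ and $a=e+th$, with $|t|$ small. By Lemma 2.1, $(P(a)x,P(a)^{-1}s)\in M$. Since $P(a)=I+2tL(h)+t^2P(h)$, we have

$$P(a)x=x+2t\,h\circ x+O(t^2),\qquad P(a)^{-1}s=s-2t\,h\circ s+O(t^2).$$

Apply Lemma 3.1 with a fixed $\ell>0$ smaller than all eigenvalues of $x$ and $s$. By minimality,

$$0\le\Psi(P(a)x)+\Psi(P(a)^{-1}s)-\Psi(x)-\Psi(s)\le2t\,\big\langle h,\ x\circ\psi'(x)-s\circ\psi'(s)\big\rangle+O(t^2).$$

As $h$ and the sign of $t$ are arbitrary, $g(x)=g(s)$, where $g(\lambda):=\lambda\psi'(\lambda)$.

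The derivative $g'(\lambda)=\lambda\psi''(\lambda)+\psi'(\lambda)$ is positive, by (5) for $\lambda<1$ and trivially for $\lambda\ge1$. Hence $g$ is injective, and applying $g^{-1}$ gives $x=s$. Now $\chi_{x,x}=\chi_{u,u}$, so $x$ and $u$ have the same eigenvalues by Lemma 2.1. The minimum is therefore $2\Psi(u)$. □

The two remaining inequalities involve only the eigenvalues of a single element. They are due to Bai *et al.* [2], and we give one-variable proofs. The first controls the effect of a $\mu$-update.

**Lemma 3.3** *Let $v\in\operatorname{int}\mathcal K$, $\Psi(v)\le\tau$ and $\eta>1$. Then $\Psi(\eta v)\le r\psi\big(\eta\varrho(\tau/r)\big)$.*

*Proof* Put $H(z):=\psi(\eta\varrho(z))$ for $z\ge0$. For $t>1$ we have $H'(\psi(t))=\eta\psi'(\eta t)/\psi'(t)$, which is positive and, by (8), decreasing in $t$. So the continuous function $H$ is increasing and concave.

Given $t>0$, let $\bar t:=\varrho(\psi(t))\ge t$. Then $t\le\eta t\le\eta\bar t$ and $\psi(t)=\psi(\bar t)\le\psi(\eta\bar t)$. Convexity of $\psi$ gives $\psi(\eta t)\le\psi(\eta\bar t)=H(\psi(t))$. By Jensen's inequality,

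$$\Psi(\eta v)\le\sum_{i=1}^rH\big(\psi(\lambda_i(v))\big)\le rH\big(\Psi(v)/r\big)\le rH(\tau/r).\qquad\square$$

**Lemma 3.4** *Let $v\in\operatorname{int}\mathcal K$. Then $2\delta(v)\ge\psi'\big(\varrho(\Psi(v))\big)$.*

*Proof* Let $R:=\varrho(\Psi(v))$. The case $R=1$ is trivial, so assume $R>1$. Put

$$\kappa:=\psi'(R)^2/\psi(R),\qquad F:=(\psi')^2-\kappa\psi.$$

Then $F(1)=F(R)=0$ and $F'=\psi'\cdot(2\psi''-\kappa)$. By Rolle's theorem, the decreasing function $2\psi''-\kappa$ vanishes at some $\xi\in(1,R)$. Thus $F$ decreases on $(0,1]$, increases on $[1,\xi]$ and decreases on $[\xi,R]$, so $F\ge0$ on $(0,R]$.

This interval contains every $\lambda_i(v)$, because $\psi(\lambda_i(v))\le\Psi(v)=\psi(R)$. Summing the inequalities $F(\lambda_i(v))\ge0$ gives $4\delta(v)^2\ge\kappa\Psi(v)=\psi'(R)^2$. □

## 4 Analysis of the algorithm

Consider one inner iteration, and write $\delta:=\delta(v)$. As in [5], the first two equations of (2) give

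$$\langle d_x,d_s\rangle=\langle d_x,\overline{\mathcal Q}d_x\rangle\ge0.\tag{9}$$

If $d_x+d_s=0$, then (9) forces $d_x=d_s=0$, and then $\Delta y=0$ because $\mathcal A$ is surjective. So the square linear system (2) has a unique solution. By (9), this solution satisfies

$$\|d_x\|^2+\|d_s\|^2\le\|d_x+d_s\|^2=4\delta^2.\tag{10}$$

We measure progress by the function

$$D(\sigma):=\frac{\sigma^2}{4\psi''(\rho(\sigma))},\qquad\sigma\ge0.\tag{11}$$

As observed in [2], $D$ is increasing. Indeed, $t=\rho(\sigma)$ decreases in $\sigma$, and $16D(\sigma)=\psi'(t)^2/\psi''(t)$. The $t$-derivative of this quotient is $\psi'\,\big(2(\psi'')^2-\psi'\psi'''\big)/(\psi'')^2$, which is negative on $(0,1)$ by (7).

The default step size is that of [2, 5]:

$$\alpha:=\frac1{\psi''(\rho(2\delta))}.\tag{12}$$

**Theorem 4.1** *Let $(x,y,s)$ be strictly feasible. Then the step (3) of size (12) gives a strictly feasible triple, and its scaled point $v_+$ satisfies*

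$$\Psi(v)-\Psi(v_+)\ \ge\ \frac{\delta^2}{\psi''(\rho(2\delta))}\ \ge\ D\big(\psi'(\varrho(\Psi(v)))\big).$$

*Proof* Let $\ell:=\rho(2\delta)$, so that $\psi'(\ell)=-4\delta$ and $\alpha\psi''(\ell)=1$. Since $\psi'$ is concave by (6), for each $i$ we have

$$\psi'(\ell+2\alpha\delta)\le\psi'(\ell)+2\alpha\delta\,\psi''(\ell)=-2\delta\le\psi'(\lambda_i(v)).$$

As $\psi'$ is strictly increasing, $v\succeq(\ell+2\alpha\delta)e$. By (10), $d_x,d_s\succeq-2\delta e$. Hence $v$, $v+\alpha d_x$ and $v+\alpha d_s$ are all $\succeq\ell e$. In particular, $x_+,s_+\in\operatorname{int}\mathcal K$.

By (3), (1) and Lemma 2.1, the pairs $(v+\alpha d_x,v+\alpha d_s)$ and $(v_+,v_+)$ both have the same polynomial as $(x_+/\sqrt\mu,\,s_+/\sqrt\mu)$. Theorem 3.2, Lemma 3.1 and (10) now give

$$\begin{aligned}\Psi(v_+)&\le\tfrac12\big(\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)\big)\\&\le\Psi(v)+\tfrac\alpha2\langle\psi'(v),d_x+d_s\rangle+\tfrac{\alpha^2}4\psi''(\ell)\big(\|d_x\|^2+\|d_s\|^2\big)\\&\le\Psi(v)-2\alpha\delta^2+\alpha\delta^2.\end{aligned}$$

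This is the first inequality. The second follows from $\alpha\delta^2=D(2\delta)$, Lemma 3.4 and the monotonicity of $D$. □

## 5 Complexity of the algorithm

### 5.1 Iteration bound

As in [5], let $\beta>0$ and $\gamma\in(0,1]$ be any constants such that

$$D\big(\psi'(\varrho(z))\big)=\frac{\psi'(\varrho(z))^2}{4\psi''\big(\rho(\psi'(\varrho(z)))\big)}\ \ge\ \beta z^{1-\gamma}\qquad\text{for all }z\ge\tau.\tag{13}$$

Since the left-hand side increases with $z$, one valid choice is $\gamma=1$ and $\beta=D(\psi'(\varrho(\tau)))$. The counting argument below is the standard one from [1, 2].

**Theorem 5.1** *Let $\psi$ be eligible, let $\beta,\gamma$ satisfy (13), and let $0<\varepsilon<r\mu^0$. Let $\Psi_0$ be any upper bound for the values of $\Psi(v)$ immediately after the $\mu$-updates. One such bound is*

$$\Psi_0=r\psi\left(\frac{\varrho(\tau/r)}{\sqrt{1-\theta}}\right).\tag{14}$$

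*All iterates of the algorithm are strictly feasible, and the total number of inner iterations is at most*

$$\frac{\Psi_0^\gamma}{\beta\gamma}\left\lceil\frac1\theta\log\frac{r\mu^0}\varepsilon\right\rceil.$$

*If $\log(r\mu^0/\varepsilon)\ge2$, the rounding can be omitted. For $\mu^0=1$ the bound then reads*

$$\frac{\Psi_0^\gamma}{\theta\beta\gamma}\log\frac r\varepsilon.\tag{15}$$

*Proof* Strict feasibility follows from Theorem 4.1. Before each $\mu$-update we have $\Psi(v)\le\tau$, and the update multiplies $v$ by $(1-\theta)^{-1/2}$. So Lemma 3.3 shows that (14) is an upper bound.

By Theorem 4.1, (13) and the concavity of $z\mapsto z^\gamma$, every inner iteration satisfies

$$\Psi(v_+)^\gamma\le\Psi(v)^\gamma+\gamma\Psi(v)^{\gamma-1}\big(\Psi(v_+)-\Psi(v)\big)\le\Psi(v)^\gamma-\beta\gamma.$$

Since $\Psi\ge0$, each outer iteration contains at most $\Psi_0^\gamma/(\beta\gamma)$ inner iterations.

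Put $\Lambda:=\log(r\mu^0/\varepsilon)$. The number $N$ of outer iterations is the least integer with $N|\log(1-\theta)|>\Lambda$. We have

$$|\log(1-\theta)|=\sum_{k\ge1}\frac{\theta^k}k\ge\sum_{k\ge1}\frac{\theta^k}{2^{k-1}}=\frac\theta{1-\theta/2}>\theta.$$

Hence $N\le\lceil\Lambda/\theta\rceil$, and also $N\le1+\Lambda/\theta-\Lambda/2$. The last quantity is at most $\Lambda/\theta$ when $\Lambda\ge2$. □

**Remark 5.2** Formula (15) is Theorem 5.2 of [5], and inserting (14) gives formula (41) there. The statement in [5] tacitly takes $\mu^0=1$ and ignores rounding. Rounding cannot be dropped for every $\varepsilon$. To see this, start from $x^0=s^0=e$, with $\theta$ so close to $1$ that $r\psi((1-\theta)^{-1/2})>\tau$. Then at least one inner iteration occurs for every $\varepsilon<r$, whereas (15) tends to $0$ as $\varepsilon\uparrow r$.

### 5.2 Application to small- and large-update methods

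We now derive the two orders of magnitude announced in [5]. In this subsection, $\mu^0=1$ and $\log(r/\varepsilon)\ge2$, and $\Psi_0$ is given by (14).

**Corollary 5.3** *Fix an eligible $\psi$ and $\tau\ge1$. If $\theta=\Theta(1/\sqrt r)$ and $\theta\le\frac12$, the algorithm takes $O(\sqrt r\log\frac r\varepsilon)$ inner iterations.*

*Proof* Take $\gamma=1$ and $\beta=D(\psi'(\varrho(\tau)))$, which do not depend on $r$. Let $t:=\varrho(\tau/r)\le\varrho(\tau)$. By (6), $\tau/r=\psi(t)\ge\frac12\psi''(\varrho(\tau))(t-1)^2$. Therefore $t/\sqrt{1-\theta}=1+O(1/\sqrt r)$. Using (6) again,

$$\Psi_0\le\tfrac r2\,\psi''(1)\big(t/\sqrt{1-\theta}-1\big)^2=O(1).$$

The claim follows from (15). □

**Corollary 5.4** *Fix $\theta\in(0,1)$, let $1\le\tau=O(r)$, and let*

$$\psi(t)=\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1},\qquad q>1.$$

*The algorithm takes $O\big(qr^{\frac{q+1}{2q}}\log\frac r\varepsilon\big)$ inner iterations. For $r\ge2$ and $q=\Theta(\log r)$, this is $O(\sqrt r\log r\log\frac r\varepsilon)$.*

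*Proof* Here $\psi'(t)=t-t^{-q}$ and $\psi''(t)=1+qt^{-q-1}$, so (5) and (6) are immediate. Condition (7) holds because $\psi'\psi'''<q(q+1)t^{-2q-2}<2(\psi'')^2$. Condition (8) says that $t\psi''/\psi'$ is strictly decreasing for $t>1$, and this quotient equals $1+(q+1)/(t^{q+1}-1)$. Thus $\psi$ is eligible.

For $t\ge1$ we have $\psi(t)\le t^2/2$. Since $\psi''\ge1$, integration also gives $\psi(t)\ge\frac12(t-1)^2$ and $\psi'(t)^2\ge2\psi(t)$. In particular $\varrho(z)\le1+\sqrt{2z}$, and so

$$\Psi_0\le\frac{(\sqrt r+\sqrt{2\tau})^2}{2(1-\theta)}=O(r).$$

For $z\ge1$, let $\sigma:=\psi'(\varrho(z))\ge\sqrt{2z}$ and $\ell:=\rho(\sigma)\le1$. Then $\ell^{-q}=\ell+2\sigma\le3\sigma$, so $\psi''(\ell)\le2q\ell^{-q-1}\le18q\sigma^{1+1/q}$. It follows that

$$D(\sigma)\ge\frac{\sigma^{1-1/q}}{72q}\ge\frac{z^{(q-1)/(2q)}}{72q}.$$

Hence (13) holds with $\beta=1/(72q)$ and $\gamma=(q+1)/(2q)$, and (15) gives the first claim. For $q=\Theta(\log r)$ we have $r^{1/(2q)}=O(1)$, which gives the second. □

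The quantities in (13) and (14) are the same as in linear optimization. Estimates of them for other eligible kernel functions can therefore be inserted into Theorem 5.1 without change.

## 6 Conclusions and remarks

We have proved the iteration bound of [5] for every EJA and every eligible kernel function, with the original step size and constants. The table shows what replaces each imported part of the earlier proof.

| Ingredient in [5] | Replacement here |
|---|---|
| Similarity of $v_+$ to $\big(P(v+\alpha d_x)^{1/2}(v+\alpha d_s)\big)^{1/2}$, from [3] | A determinant identity (Lemma 2.1) |
| Exponential convexity of $\Psi$, from [3] | The first-order condition at a minimizer (Theorem 3.2) |
| Peirce decomposition and derivatives of spectral functions, from [8, 9, 15] | An averaged Taylor inequality (Lemma 3.1) |
| Second-derivative estimate along the step and step-size lemmas, following [1, 2] | One tangent line of $\psi'$ (Theorem 4.1) |
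| Growth and gradient bounds for $\Psi$, from [2] | Jensen's inequality and Rolle's theorem (Lemmas 3.3 and 3.4) |

The shortest other route to exponential convexity that we know uses the theorem of Tao *et al.* [16] that the eigenvalues of $P(x^{1/2})s$ are log-majorized by the products of the ordered eigenvalues of $x$ and $s$. Their proof relies on the equality of the spectra of $P(x^{1/2})s$ and $P(s^{1/2})x$, and on eigenvalue monotonicity, which comes from Hirzebruch's min-max theorem. To reach Theorem 3.2 from there, one still needs the majorization inequality for convex functions and the similarity in the first row of the table. That route also leaves the last three rows untouched. In the present proof, the single estimate of Lemma 3.1 yields both Theorem 3.2 and the decrease of the barrier.

Finally, once the direction exists, the problem data enter the analysis only through $\langle d_x,d_s\rangle\ge0$. The estimate of Theorem 4.1 therefore holds for any direction with this property and with $d_x+d_s=-\psi'(v)$, including the NT directions for monotone complementarity problems.
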